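# A SHORT PROOF OF THE RELATION BETWEEN THE RESIDUAL NORMS OF SYMMLQ AND MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular real symmetric system $\mathbf{Ax}=\mathbf b$, Sleijpen, van der Vorst, and Modersitzki proved that, in exact arithmetic, the $k$th SYMMLQ residual norm is at most $\bigl(k+1+\frac12\ln(k+1)\bigr)\kappa_2(\mathbf A)$ times the $k$th MINRES residual norm. We obtain this theorem, and its extension to a second right-hand side, by splitting the solution along the MINRES updates and applying the triangle inequality. The argument also removes the logarithm. The remaining factor $k+1$ cannot be replaced by a smaller function of $k$ alone.

As an application, we recover their first order rounding error bound for the scalar recurrence in SYMMLQ, in terms of the condition number of a nonsingular, unreduced, symmetric tridiagonal extension of the Lanczos matrix.

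**Key words.** linear systems, Krylov subspaces, MINRES, SYMMLQ, orthogonal projections

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction.

Let $\mathbf A$ be a nonsingular real symmetric matrix of order $n$, and let $\mathbf x$ solve $\mathbf{Ax}=\mathbf b$, with $\mathbf b\neq\mathbf 0$. Put

$$\mathcal K_0\equiv\{\mathbf 0\},\qquad \mathcal K_k\equiv\operatorname{Span}\{\mathbf b,\mathbf{Ab},\dots,\mathbf A^{k-1}\mathbf b\}.$$

In exact arithmetic, and with a zero initial guess, the two methods of Paige and Saunders [5] are determined by the following properties.

1. **MINRES** selects the $\mathbf x_k^{\rm MR}\in\mathcal K_k$ with the smallest residual $\mathbf r_k^{\rm MR}\equiv\mathbf b-\mathbf{Ax}_k^{\rm MR}$.
2. **SYMMLQ** selects the $\mathbf x_k^{\rm ME}\in\mathbf A\mathcal K_k$ with the smallest error $\mathbf x-\mathbf x_k^{\rm ME}$. Its residual is $\mathbf r_k^{\rm ME}\equiv\mathbf b-\mathbf{Ax}_k^{\rm ME}$.

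Because the search spaces differ, it is not obvious how far SYMMLQ can lag behind MINRES. In their study of rounding errors in these methods, Sleijpen, van der Vorst, and Modersitzki showed [7, Theorem 3.2] that

$$\|\mathbf r_k^{\rm ME}\|\le\nu_{k+1}\,\kappa_2(\mathbf A)\,\|\mathbf r_k^{\rm MR}\|,\qquad \nu_k\equiv k+\tfrac12\ln k. \tag{1}$$

Their second theorem [7, Theorem 3.3] extends (1) to a system $\mathbf{Ay}=\mathbf c$ that is solved over the spaces generated by $\mathbf b$.

The proof in [7] is the only earlier one that we know of. It splits off the component of the SYMMLQ error along $\mathbf r_k^{\rm MR}$ and estimates this component through a relation between MINRES and conjugate gradient residuals. The outcome is a nonlinear recursion $\beta_k^2\le1+(\beta_{k-1}+1)^2$ for the scaled errors, from which $\nu_{k+1}$ is obtained by induction.

Later comparisons of a similar nature concern other quantities. Chen and Meurant [1] show that the smallest residual norm of the full orthogonalization method up to step $k$ is within a sharp factor $\sqrt{k+1}$ of the $k$th minimal residual norm. Estrin, Orban, and Saunders [2] use Gauss–Radau quadrature to get computable bounds on the SYMMLQ error for positive definite systems.

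We address three questions.

• Is there a direct reason for (1)? The solution is the sum of $k$ MINRES updates and one remaining error. We will see that each of these $k+1$ vectors lies within distance $\|\mathbf A^{-1}\|\,\|\mathbf r_k^{\rm MR}\|$ of $\mathbf A\mathcal K_k$. This idea proves both theorems of [7], with $k+1$ in place of $\nu_{k+1}$ (section 2.2). It needs no Lanczos basis, conjugate gradient residuals, or recursion.

• Is the growth with $k$ necessary? It is: for positive definite $\mathbf A$, the ratio of the residual norms is at least $(k+1)/\kappa_2(\mathbf A)$ until the methods terminate (section 2.3).

• Does the shorter argument still support the rounding error analysis? That analysis uses a refinement taken from inside the proof in [7]. We recover the refinement and the resulting first order bound (Corollary 2.4 and section 3).

Two observations in [7] are precursors of our Lemma 2.1. The fact that $\mathcal K_{k+1}$ exceeds $\mathbf A\mathcal K_k$ by at most one dimension underlies [7, Lemma 3.1], and the special case of our lemma for Lanczos vectors occurs in [7, (64)]. Section 2 does not rely on any cited result.

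**Notations.** Norms are Euclidean, $(\cdot,\cdot)$ is the standard inner product, and $\kappa_2(\mathbf A)=\|\mathbf A\|\,\|\mathbf A^{-1}\|$. We write $\rho_k\equiv\|\mathbf r_k^{\rm MR}\|$, so that $\rho_0\ge\rho_1\ge\cdots$. The $j$th coordinate vector is $e_j$, and $\mathbf u$ is the unit roundoff.

## 2. Comparison of SYMMLQ and MINRES in exact arithmetic.

### 2.1. The two methods as projections.

Let $\mathbf P_k$ be the orthogonal projector onto $(\mathbf A\mathcal K_k)^\perp$. The two minimization properties say that

$$\mathbf r_k^{\rm MR}=\mathbf P_k\mathbf b,\qquad \mathbf x-\mathbf x_k^{\rm ME}=\mathbf P_k\mathbf x. \tag{2}$$

The spaces $\mathbf A\mathcal K_i$ are nested, and therefore $\mathbf P_{i+1}\mathbf P_i=\mathbf P_{i+1}$.

The next lemma says that $\mathbf P_k$ reduces a vector of $\mathcal K_{i+1}$ at least as much as MINRES reduces its residual between steps $i$ and $k$.

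LEMMA 2.1. *If $0\le i\le k$ and $\mathbf z\in\mathcal K_{i+1}$, then $\rho_i\,\|\mathbf P_k\mathbf z\|\le\rho_k\,\|\mathbf z\|$.*

*Proof.* Write $\mathbf z=\zeta\mathbf b+\mathbf w$ with $\mathbf w\in\mathbf A\mathcal K_i$. Both $\mathbf P_i$ and $\mathbf P_k$ annihilate $\mathbf w$. Hence $\|\mathbf P_k\mathbf z\|=|\zeta|\rho_k$ and $|\zeta|\rho_i=\|\mathbf P_i\mathbf z\|\le\|\mathbf z\|$. ∎

### 2.2. Upper bounds for SYMMLQ.

Since $k+1\le\nu_{k+1}$, the following theorem contains (1).

THEOREM 2.2. *For nonsingular $\mathbf A$ and every $k\ge0$,*

$$\|\mathbf x-\mathbf x_k^{\rm ME}\|\le(k+1)\,\|\mathbf A^{-1}\|\,\|\mathbf r_k^{\rm MR}\|, \tag{3}$$

*and consequently*

$$\|\mathbf r_k^{\rm ME}\|\le(k+1)\,\kappa_2(\mathbf A)\,\|\mathbf r_k^{\rm MR}\|. \tag{4}$$

*Proof.* Suppose first that $\rho_k>0$. Write $\mathbf x=\mathbf z_0+\dots+\mathbf z_k$, where

$$\mathbf z_i\equiv\mathbf x_{i+1}^{\rm MR}-\mathbf x_i^{\rm MR}\in\mathcal K_{i+1}\quad(i<k),\qquad \mathbf z_k\equiv\mathbf x-\mathbf x_k^{\rm MR}.$$

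We have $\mathbf{Az}_i=(\mathbf I-\mathbf P_{i+1})\mathbf r_i^{\rm MR}$ for $i<k$, and $\mathbf{Az}_k=\mathbf r_k^{\rm MR}$. Thus $\|\mathbf z_i\|\le\|\mathbf A^{-1}\|\rho_i$ for all $i\le k$, and

$$\|\mathbf P_k\mathbf z_i\|\le\frac{\rho_k}{\rho_i}\,\|\mathbf z_i\|\le\|\mathbf A^{-1}\|\,\rho_k .$$

The first inequality is Lemma 2.1 for $i<k$ and is trivial for $i=k$. Summing over $i$ and using (2) gives (3).

If $\rho_k=0$, then $\mathbf b\in\mathbf A\mathcal K_k$. Hence $\mathbf x\in\mathcal K_k\subseteq\operatorname{Span}\{\mathbf b\}+\mathbf A\mathcal K_k=\mathbf A\mathcal K_k$, and both sides of (3) vanish.

Finally, (4) follows from $\mathbf r_k^{\rm ME}=\mathbf A(\mathbf x-\mathbf x_k^{\rm ME})$. ∎

Now consider a second system $\mathbf{Ay}=\mathbf c$, while $\mathcal K_i$, $\mathbf P_i$, and $\rho_i$ still belong to $\mathbf b$. Let $\mathbf y_i^{\rm MR}\in\mathcal K_i$ minimize the residual norm for this system, and let $\mathbf y_i^{\rm ME}\in\mathbf A\mathcal K_i$ minimize the error norm:

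$$\mathbf c-\mathbf{Ay}_i^{\rm MR}=\mathbf P_i\mathbf c,\qquad \mathbf y-\mathbf y_i^{\rm ME}=\mathbf P_i\mathbf y.$$

The same splitting gives [7, Theorem 3.3], again without the logarithm. The assumption $\rho_k>0$ is implicit there, since it is needed to define the quotients.

THEOREM 2.3. *If $\mathbf A$ is nonsingular and $\rho_k>0$, then*

$$\frac{\|\mathbf c-\mathbf{Ay}_k^{\rm ME}\|}{\|\mathbf r_k^{\rm MR}\|}\le(k+1)\,\kappa_2(\mathbf A)\,\mu_k,\qquad\textit{where}\quad \mu_k\equiv\max_{0\le i\le k}\frac{\|\mathbf c-\mathbf{Ay}_i^{\rm MR}\|}{\|\mathbf r_i^{\rm MR}\|}. \tag{5}$$

*Proof.* Write $\mathbf y=\mathbf z_0+\dots+\mathbf z_k$, now with $\mathbf z_i\equiv\mathbf y_{i+1}^{\rm MR}-\mathbf y_i^{\rm MR}\in\mathcal K_{i+1}$ for $i<k$, and $\mathbf z_k\equiv\mathbf y-\mathbf y_k^{\rm MR}$. Then $\mathbf{Az}_i=(\mathbf I-\mathbf P_{i+1})\mathbf P_i\mathbf c$ for $i<k$, and $\mathbf{Az}_k=\mathbf P_k\mathbf c$. As before,

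$$\|\mathbf P_k\mathbf z_i\|\le\frac{\rho_k}{\rho_i}\,\|\mathbf z_i\|\le\|\mathbf A^{-1}\|\,\rho_k\,\frac{\|\mathbf P_i\mathbf c\|}{\rho_i}\qquad(0\le i\le k). \tag{6}$$

The last quotient is at most $\mu_k$. Sum over $i$ and use $\mathbf c-\mathbf{Ay}_k^{\rm ME}=\mathbf A\mathbf P_k\mathbf y$. ∎

This completes the proof of the two theorems of [7]. When $\mathbf c$ is the $j$th Lanczos vector, the factor $\nu_{k+1}$ is reduced to $\nu_{k-j+2}$ in [7, section 3.2]. In our setting, the corresponding refinement comes from keeping the first $j$ updates together.

COROLLARY 2.4. *Under the assumptions of Theorem 2.3, if $\mathbf c\in\mathcal K_j$ with $1\le j\le k$, then*

$$\|\mathbf c-\mathbf{Ay}_k^{\rm ME}\|\le(k-j+2)\,\kappa_2(\mathbf A)\,\frac{\rho_k}{\rho_{j-1}}\,\|\mathbf c\|. \tag{7}$$

*Proof.* The sum $\mathbf y=\mathbf y_j^{\rm MR}+\mathbf z_j+\dots+\mathbf z_k$ has $k-j+2$ terms. It suffices to show that $\mathbf P_k$ maps each to a vector of norm at most $\|\mathbf A^{-1}\|\,\|\mathbf c\|\,\rho_k/\rho_{j-1}$. For the first term this follows from Lemma 2.1, because $\mathbf y_j^{\rm MR}=\mathbf A^{-1}(\mathbf I-\mathbf P_j)\mathbf c$ lies in $\mathcal K_j$. For the others it follows from (6), because Lemma 2.1 gives $\|\mathbf P_i\mathbf c\|/\rho_i\le\|\mathbf c\|/\rho_{j-1}$ for $j\le i\le k$. ∎

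### 2.3. Positive definite matrices.

One might suspect that the factor $k+1$ is an artifact of the triangle inequality. A lower bound shows that it is not. Its proof uses the classical expansion of the MINRES residual in Lanczos vectors, which is the kernel polynomial representation (see, e.g., [3]).

PROPOSITION 2.5. *If $\mathbf A$ is symmetric positive definite and $\rho_k>0$, then*

$$\frac{k+1}{\kappa_2(\mathbf A)}\le\frac{\|\mathbf r_k^{\rm ME}\|}{\|\mathbf r_k^{\rm MR}\|}\le(k+1)\,\kappa_2(\mathbf A). \tag{8}$$

*Proof.* Only the lower bound remains to be proved. The vectors $\mathbf b,\dots,\mathbf A^k\mathbf b$ are independent: a nontrivial relation, multiplied by a suitable power of $\mathbf A^{-1}$, would give $\mathbf b\in\mathbf A\mathcal K_k$. Let $\mathbf v_1,\dots,\mathbf v_{k+1}$ be obtained by orthonormalizing them in this order.

Write $\mathbf v_j=\zeta_j\mathbf b+\mathbf{Aw}_j$ with $\mathbf w_j\in\mathcal K_{j-1}$. Since $\mathbf{Aw}_j\perp\mathbf r_k^{\rm MR}$ and $\mathbf w_j\perp\mathbf v_j$,

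$$(\mathbf v_j,\mathbf r_k^{\rm MR})=\zeta_j\rho_k^2,\qquad(\mathbf v_j,\mathbf A^{-1}\mathbf v_j)=\zeta_j(\mathbf v_j,\mathbf x).$$

Expansion of $\mathbf r_k^{\rm MR}\in\mathcal K_{k+1}$ in this basis yields

$$(\mathbf x,\mathbf r_k^{\rm MR})=\rho_k^2\sum_{j=1}^{k+1}(\mathbf v_j,\mathbf A^{-1}\mathbf v_j)\ge\frac{(k+1)\rho_k^2}{\|\mathbf A\|}.$$

By (2), the left-hand side equals $(\mathbf x-\mathbf x_k^{\rm ME},\mathbf r_k^{\rm MR})$, which is at most $\|\mathbf A^{-1}\|\,\|\mathbf r_k^{\rm ME}\|\,\rho_k$. ∎

*Remark* 2.6. Let $\mathbf A$ be diagonal with $k+1$ distinct entries in $[1,1+\varepsilon]$, and let $\mathbf b=(1,\dots,1)^T$. A polynomial of degree at most $k$ with value 1 at the origin cannot vanish at all these entries, so $\rho_k>0$. By (8),

$$\frac{\|\mathbf r_k^{\rm ME}\|}{\kappa_2(\mathbf A)\,\|\mathbf r_k^{\rm MR}\|}\ge\frac{k+1}{(1+\varepsilon)^2}.$$

Letting $\varepsilon\to0$ shows that $k+1$ is the smallest factor depending only on $k$ for which (4) holds. The same is true within the class of indefinite matrices: append a diagonal entry $-1$ to $\mathbf A$ and a zero to $\mathbf b$. We do not claim that (4) is attained for a prescribed large value of $\kappa_2(\mathbf A)$.

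## 3. Rounding errors in the SYMMLQ recurrence.

We now turn to the application for which Theorem 2.3 was designed. The error model, and the plan of adding up the effects of the individual steps, are those of [7, section 3.2]. The coefficients of the recurrence are regarded as exact data, and only the errors in the forward substitution are counted.

Let $T$ be a nonsingular symmetric tridiagonal matrix of order $m\ge k+2$ that is unreduced, that is, its subdiagonal entries are nonzero. In the application, $T$ extends the Lanczos matrix. We use section 2 with $\mathbf A=T$ and $\mathbf b=e_1$, so that $\mathcal K_j=\operatorname{Span}\{e_1,\dots,e_j\}$.

Let $T=QR$ be the factorization by Givens rotations. The matrix $Q$ is upper Hessenberg, and its subdiagonal entries are, up to sign, the nonzero sines $s_j$ of the rotations. We need the standard formula [6, Proposition 1]

$$\rho_j=|s_1\cdots s_j|\qquad(1\le j<m). \tag{9}$$

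By symmetry, $L=(\ell_{ij})\equiv R^T$ satisfies $TQ=L$. In particular, $\ell_{ij}=0$ unless $j\le i\le j+2$. Let $L_k$ be the leading $k$ by $k$ block of $L$, and let $N_k$ be the 2 by $k$ block directly below it.

The first $k$ columns of $Q$ span $T\mathcal K_k$, and $T^{-1}=QL^{-1}$. Suppose that $c$ consists of a vector $f\in\mathbb R^k$ followed by zeros. Then $y_k^{\rm ME}$ has coordinates $L_k^{-1}f$ with respect to those columns, and

$$\|c-Ty_k^{\rm ME}\|=\|N_kL_k^{-1}f\|. \tag{10}$$

SYMMLQ computes $g=(\gamma_1,\dots,\gamma_k)^T\equiv L_k^{-1}e_1$ by forward substitution. By (10), its residual norm is the norm of $t_k\equiv N_kg$. Let $\widehat g$ be the result when each operation in the substitution has a relative error of at most $\mathbf u$, and put $\widehat t_k\equiv N_k\widehat g$.

PROPOSITION 3.1. *For fixed $T$ and $k$ as above, and in this error model,*

$$\|\widehat t_k-t_k\|\le5\,\mathbf u\,\rho_k\,\kappa_2(T)^2\,\frac{k(k+1)(k+5)}6+\mathcal O(\mathbf u^2). \tag{11}$$

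*Proof.* Put $f\equiv L_k\widehat g-e_1$, so that $\widehat t_k-t_k=N_kL_k^{-1}f$. Applying (10) and Corollary 2.4 to each $e_j$, we find that

$$\|\widehat t_k-t_k\|\le\kappa_2(T)\,\rho_k\sum_{j=1}^k(k-j+2)\,\frac{|f_j|}{\rho_{j-1}}. \tag{12}$$

It remains to bound $f_j$. In what follows, terms with a nonpositive index are absent. For $j\ge2$, the computed values satisfy

$$\ell_{jj}\widehat\gamma_j=-\bigl[\ell_{j,j-1}\widehat\gamma_{j-1}(1+\xi_1)+\ell_{j,j-2}\widehat\gamma_{j-2}(1+\xi_2)\bigr](1+\xi_3)(1+\xi_4),$$

with $|\xi_i|\le\mathbf u$. Division by $(1+\xi_1)(1+\xi_3)(1+\xi_4)$ shows that

$$|f_j|\le3\mathbf u\,|\ell_{jj}\gamma_j|+2\mathbf u\,|\ell_{j,j-2}\gamma_{j-2}|+\mathcal O(\mathbf u^2). \tag{13}$$

This also holds for $j=1$, where only one division is performed.

We have $\gamma_j=(Qe_j,T^{-1}e_1)$ and $Qe_j\perp T\mathcal K_{j-1}$. Therefore (3) gives

$$|\gamma_j|\le\|\mathbf P_{j-1}T^{-1}e_1\|\le j\,\|T^{-1}\|\,\rho_{j-1}.$$

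Furthermore, $|\ell_{jj}|\le\|L\|=\|T\|$. For $j\ge3$, comparison of entries in $L=TQ$ and $T=QR$, together with (9), gives

$$|\ell_{j,j-2}|=|T_{j,j-1}\,s_{j-2}|=|\ell_{j-1,j-1}\,s_{j-1}s_{j-2}|\le\|T\|\,\frac{\rho_{j-1}}{\rho_{j-3}}.$$

Hence both $|\ell_{jj}\gamma_j|$ and $|\ell_{j,j-2}\gamma_{j-2}|$ are at most $j\,\kappa_2(T)\rho_{j-1}$, and (13) implies

$$|f_j|\le5\,\mathbf u\,j\,\kappa_2(T)\,\rho_{j-1}+\mathcal O(\mathbf u^2).$$

Insert this in (12) and use $\sum_{j=1}^kj(k-j+2)=k(k+1)(k+5)/6$. ∎

*Remark* 3.2. Inequality (11) corresponds to [7, (60)], with an explicit polynomial in place of $\frac16k^3+\mathcal O(k^2\ln k)$. In [7], $\kappa_2(T)$ is then replaced, approximately, by the condition number of the original matrix, on the basis of Greenbaum's analysis of the finite precision Lanczos process [4]. That approximation is a separate step and is not part of Proposition 3.1.

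## 4. Discussion and conclusions.

The relation between SYMMLQ and MINRES rests on one cancellation. The MINRES update after step $i$ has norm at most $\|\mathbf A^{-1}\|\rho_i$, and projection onto $(\mathbf A\mathcal K_k)^\perp$ multiplies this norm by at most $\rho_k/\rho_i$. The product does not depend on $i$, and the factor $k+1$ simply counts the terms. Proposition 2.5 shows that this count cannot be lowered in general.

Symmetry was not used in sections 2.1 and 2.2. The bounds there hold for every nonsingular real matrix, with GMRES [6] in the role of MINRES and with $\mathbf x_k^{\rm ME}$ defined as the best approximation from $\mathbf A\mathcal K_k$. Symmetry is what allows SYMMLQ to compute this approximation.

The first order estimates in [7, section 2] for the attainable accuracy of MINRES and GMRES are independent of the theorems proved here, and we have not reconsidered them.
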